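\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathbf F}
\newcommand{\M}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\ts}{\tilde s}
\newcommand{\te}{\tilde e}
\newcommand{\tz}{\tilde 0}
\newcommand{\tT}{\tilde T}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Near independence and the Gittins index]{The Gittins index obeys a sharp power law for dynamic allocation with nearly independent filtrations}
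\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gittins index strategies solve the dynamic allocation problem when its $d$ projects satisfy the conditional independence condition (F4). We ask what they earn when (F4) holds only approximately and the indices are recomputed from all available information. Scale total rewards to lie in $[0,1]$, let $\beta$ be the discount factor, and consider problems of value at least $x$ within relative entropy $\varepsilon$ of (F4). As $\beta\to1$ and $\varepsilon\to0$, the worst-case reward of an index strategy tends to $x$ if $\varepsilon\ll1-\beta$, and to exactly $x^d$ if $\varepsilon\gg1-\beta$. We show that $x^d$ is also exactly what the `synchronization identity' guarantees under (F4). The power law comes from sharp substitutes for the representation of the value by decreasing rewards, which we obtain both under (F4) and under arbitrary dependence.
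\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

In the dynamic allocation, or `multi-armed bandit,' problem, an investigator divides time among $d\ge2$ projects. One project is engaged per period. It pays a random reward and reveals some information, and the others stay where they are. The classical solution attaches to each project a number, its `Gittins index,' and engages a project whose index is largest. This solution presumes that engaging one project teaches nothing about the others. When it does teach something, the obvious adjustment is to recompute every index from all that has been observed. One would expect this to be nearly optimal when the projects are nearly independent. We show that it need not be, and we determine how much can be lost.

More formally, let $\tT(t)\in\N_0^d$ count the engagements of each project before time $t$, and let $\F(\ts)$ be the information available at position $\ts\in\N_0^d$. Fix a discount factor $\beta\in(0,1)$. Rewards are non-negative and bounded, and we choose units so that the reward $r(t)$ received at time $t$ lies in $[0,1-\beta]$. The expected reward of a strategy and the value of the problem are
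\begin{equation}\label{eq:J}
J(\tT):=\E\sum_{t=0}^\infty\beta^tr(t),\qquad \Phi:=\sup_{\tT}J(\tT)\in[0,1].
\end{equation}
Write $N(t)$ for the lowest level that the largest index has reached by time $t$.

The index theorem for independent projects goes back to Gittins \cite{Gittins}. Whittle \cite{Whittle} found a product formula for the value, Mandelbaum \cite{Mandelbaum} gave the multi-parameter formulation, and Weber \cite{Weber} interpreted running minima of indices as `prevailing charges.' El Karoui and Karatzas \cite{EK97} replaced independence by the condition (F4) of Cairoli and Walsh \cite{CW}, using strategies that satisfy a `synchronization identity.' Our starting point is the discrete-time theory of Wang \cite{Wang}, which builds on \cite{EK93,EK97}. Under (F4), every index-type strategy satisfies
\begin{equation}\label{eq:classical}
J(\tT)=(1-\beta)\,\E\sum_{t=0}^\infty\beta^tN(t)=\Phi
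\end{equation}
by \cite[Thm.~7.1]{Wang}. The index-type strategies are precisely the synchronized ones that never interrupt an excursion of an index above its running minimum \cite[Prop.~5.1]{Wang}.

Thus \eqref{eq:classical} rests on two hypotheses besides synchronization, namely (F4) and the excursion property. We ask what each of them is worth, and find that dropping either one has the same cost. Our contributions are as follows.
\begin{enumerate}
\item We prove that $J(\tT)\ge(1-\beta)\E\sum_t\beta^t\psi(N(t))$, with $\psi(x)$ given by the table below (Theorem \ref{thm:psi}). The upper left entry is \eqref{eq:classical}. No entry can be improved by a bound valid for all $\beta$.
\[
\begin{array}{l|cc}
 &\text{index type}&\text{synchronized}\\ \hline
\text{(F4)}&x&x^d\\
\text{arbitrary filtration}&x^d&x\,e^{-(d-1)(1-x)/x}
\end{array}
\]
\item We deduce that index-type strategies earn at least $(\Phi/d)^d$ under arbitrary dependence (Proposition \ref{prop:universal}). The exponent is optimal.
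\item We show that a vanishingly small violation of (F4) already lowers the guarantee of index-type strategies from $\Phi$ to exactly $\Phi^d$. The change occurs when the violation, measured in relative entropy, is of order $1-\beta$. This is our main result, Theorem \ref{thm:main}.
\end{enumerate}
For two projects the loss $\Phi-\Phi^d$ can be $1/4$. For many projects it can be nearly $1$, so that an index-type strategy earns almost nothing where almost everything is attainable. The proofs of these bounds need only basic martingale theory, optimal stopping, and Pinsker's inequality.

The closest earlier results known to us are of three kinds. For independent projects, Glazebrook \cite{Glazebrook} bounded the loss of a strategy in terms of its shortfalls from the largest index. For scheduling independent jobs, Moseley, Newman, Pruhs and Zhou \cite{MNPZ} showed that a Gittins policy computed from slightly wrong distributions can lose a factor of the order of the number of jobs; see also \cite{SH}. Their policy fails, as ours does, by leaving a project before it pays. It uses an incorrect model, however, whereas our indices are exact for the true one. Finally, for the cost version of Pandora's box with correlated values, Gergatsouli and Tzamos \cite{GT} proved that recomputed indices are within a constant factor of the best policy with a fixed search order. Our projects have arbitrarily many stages, and our benchmark is the fully adaptive optimum.

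Recomputed indices are used in Bayesian optimization with correlated priors, where they perform well empirically \cite{Xie}, \cite[Sect.~5.1]{ST}. Our results describe what weak dependence alone can guarantee for such rules in the discounted problem. The extremal examples are built for the purpose, and we do not claim that Gaussian models behave like them.

Section \ref{s:osp} defines the indices for a general filtration, and Section \ref{s:strategies} does the same for synchronization. Section \ref{s:decr} establishes the table. Section \ref{s:whittle} records what survives of Whittle's formula, and Section \ref{s:main} states and proves the main theorem. Some auxiliary proofs are deferred to the Appendix.

\section{The optimal stopping problem}\label{s:osp}

Let $(\Omega,\F,\P)$ be a complete probability space. Let $\FF=\{\F(\ts)\}_{\ts\in\N_0^d}$ be a family of sub-$\sigma$-algebras which contain the null sets and increase in each coordinate. We write $\te_i$ for the unit vectors and set
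\[
\gamma:=1-\beta,\qquad|\ts|:=s_1+\dots+s_d,\qquad\E_{\ts}:=\E[\,\cdot\mid\F(\ts)].
\]
The $(u+1)$st engagement of project $i$ pays an $\F(u\te_i)$-measurable reward $h_i(u+1)\in[0,\gamma]$. These data constitute a {\bf problem}. Relations between random variables are understood to hold almost surely.

Condition (F4) requires $\F(\ts)$ and $\F(\tilde r)$ to be conditionally independent given $\F(\ts\wedge\tilde r)$, for all $\ts,\tilde r$. Equivalently,
\begin{equation}\label{F4}
\E_{\ts}\,\xi=\E_{\ts\wedge\tilde r}\,\xi\qquad\text{for every integrable, $\F(\tilde r)$-measurable }\xi.\tag{F4}
\end{equation}
It holds when $\FF$ is the join of $d$ independent filtrations. We assume it only where stated.

\begin{definition}
Fix $i$, $\ts$, and an exit reward $m\ge0$. The {\bf payoff} of a stopping time $\tau\le\infty$ of $\{\F(\ts+u\te_i)\}_{u\in\N_0}$ is
\[
\sum_{u=0}^{\tau-1}\beta^uh_i(s_i+u+1)+m\beta^\tau .
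\]
Let $V_i(\ts;m)$ be the essential supremum over $\tau$ of its conditional expectation given $\F(\ts)$, and put $U_i(\ts;m):=V_i(\ts;m)-m$.
\end{definition}

The supremum is attained, and the dynamic programming equation
\begin{equation}\label{eq:dp}
V_i(\ts;m)=\max\big(m,\ h_i(s_i+1)+\beta\,\E_{\ts}V_i(\ts+\te_i;m)\big)
\end{equation}
holds; see \cite{Neveu} or \cite[Thm.~2.1, Prop.~2.2]{Wang}. Payoffs are affine in $m$ with slope in $[0,1]$, and they lie in $[0,1]$ when $m\le1$. We may therefore choose versions for which $V_i(\ts;\cdot)$ belongs to
\[
\mathcal C:=\{v:[0,\infty)\to[0,\infty)\text{ convex, non-decreasing, with }v(m)=m\text{ for }m\ge1\}.
\]
Functions in $\mathcal C$ are $1$-Lipschitz. Hence $U_i(\ts;\cdot)$ is non-negative and non-increasing, and by approximation we may substitute $\F(\ts)$-measurable values of $m$ in \eqref{eq:dp} and similar relations. A prime denotes the right-derivative in $m$.

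\begin{definition}
The {\bf Gittins index} of project $i$ at position $\ts$, and the largest index there, are
\[
M_i(\ts):=\min\{m\ge0\colon V_i(\ts;m)=m\}\in[0,1],\qquad\M(\ts):=\max_iM_i(\ts).
\]
\end{definition}

This is Whittle's definition, applied with the other projects frozen at their current positions as in \cite[Eq.~(4.2)]{Wang}. Note that $M_i(\ts)\ge V_i(\ts;0)$. Without \eqref{F4}, the index of a frozen project can move. Part (c) of the following lemma, proved in the Appendix, is the only control we have over this movement in general.

\begin{lemma}\label{lem:basic}
For all $\ts$, $m$, and $j\ne i$:
\begin{enumerate}[label=(\alph*)]
\item $V_i(\ts;m)\ge h_i(s_i+1)+\beta\,\E_{\ts}V_i(\ts+\te_i;m)$, with equality on $\{m\le M_i(\ts)\}$;
\item $V_i'(\ts;m)\ge\beta\,\E_{\ts}V_i'(\ts+\te_i;m)$;
\item $V_j(\ts;m)\le\E_{\ts}V_j(\ts+\te_i;m)$;
\item under \eqref{F4}, $V_j(\ts+\te_i;m)=V_j(\ts;m)=V_j(s_j\te_j;m)$.
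\end{enumerate}
\end{lemma}

\section{Synchronization and index-type strategies}\label{s:strategies}

\begin{definition}
An {\bf allocation strategy} is a random path $\tT$ in $\N_0^d$ with $\tT(0)=\tz$, whose steps are unit vectors $\te_i$, and such that
\[
A(\ts,i):=\{\tT(|\ts|)=\ts,\ \tT(|\ts|+1)=\ts+\te_i\}\in\F(\ts)\qquad\text{for all }\ts,i.
\]
On $A(\ts,i)$ the reward in \eqref{eq:J} is $r(|\ts|):=h_i(s_i+1)$.
\end{definition}

For each $t$, the events $A(\ts,i)$ with $|\ts|=t$ partition $\Omega$. Consequently, if $X$ is a bounded adapted field and $X(\ts)\le h_i(s_i+1)+\beta\E_{\ts}X(\ts+\te_i)$ on each $A(\ts,i)$, then $\E X(\tT(t))\le\E r(t)+\beta\E X(\tT(t+1))$, and so $\E X(\tz)\le J(\tT)$. We refer to this argument and its variants as `summing along $\tT$.'

To each strategy we attach the decreasing process $N$ and its discounted average,
\begin{equation}\label{eq:N}
N(t):=\min_{u\le t}\M(\tT(u)),\qquad\widehat J(\tT):=\gamma\,\E\sum_{t=0}^\infty\beta^tN(t).
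\end{equation}

\begin{definition}
A strategy is of {\bf index type} if $M_i(\ts)=\M(\ts)$ on every $A(\ts,i)$. It is {\bf synchronized} if $M_i(\ts)\ge N(|\ts|)$ on every $A(\ts,i)$.
\end{definition}

Index-type strategies exist and are synchronized. To justify the second term, suppose that \eqref{F4} holds. By Lemma \ref{lem:basic}(d) we may write $M_i(s_i)$ for $M_i(\ts)$, and we put
\[
\underline M_i(u):=\min_{v\le u}M_i(v),\qquad\underline N(t):=\max_i\underline M_i(T_i(t)).
\]
According to \cite[Thm.~5.1]{Wang}, the synchronization identity is equivalent to
\begin{equation}\label{eq:envelope}
\underline M_i(s_i)=\underline N(|\ts|)\quad\text{on every }A(\ts,i).
\end{equation}
The next result, proved in the Appendix, shows that our definition extends this one.

\begin{proposition}\label{prop:sync}
Under \eqref{F4}, a strategy is synchronized if and only if it satisfies \eqref{eq:envelope}. In that case $N=\underline N$.
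\end{proposition}

\section{Comparison with decreasing rewards}\label{s:decr}

Formula \eqref{eq:classical} replaces the actual rewards by the decreasing rewards $\gamma N(t)$. We now find the decreasing rewards that can still be guaranteed when its hypotheses are removed.

\begin{theorem}\label{thm:psi}
Consider the following three cases:
\begin{enumerate}[label=(\alph*)]
\item $\FF$ is arbitrary, $\tT$ is of index type, and $\psi(x)=x^d$;
\item $\FF$ satisfies \eqref{F4}, $\tT$ is synchronized, and $\psi(x)=x^d$;
\item $\FF$ is arbitrary, $\tT$ is synchronized, and $\psi(x)=xe^{-(d-1)(1-x)/x}$, with $\psi(0)=0$.
\end{enumerate}
In each case,
\begin{equation}\label{eq:psi}
J(\tT)\ge\gamma\,\E\sum_{t=0}^\infty\beta^t\psi(N(t))\ge\psi\big(\widehat J(\tT)\big).
\end{equation}
Moreover, for every $x\in(0,1)$, the infimum of $J(\tT)$ over all problems and strategies of the given case with $\widehat J(\tT)\ge x$ equals $\psi(x)$.
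\end{theorem}

Each $\psi$ is convex and increasing, so the second inequality in \eqref{eq:psi} is Jensen's. The first rests on the following lemma. Sharpness is shown in Examples \ref{ex:sync} and \ref{ex:token} for (b) and (c), and in Remark \ref{rmk:sharp} for (a).

\begin{lemma}\label{lem:verify}
Let $\tT$ be synchronized. Let $G(\ts;z)$ be uniformly bounded, $\F(\ts)$-measurable, and continuous in $z\in[0,1]$. Suppose that $G(\ts;z)=\psi(z)$ whenever $z\ge\M(\ts)$. Suppose also that, for every $\F(\ts)$-measurable $z\in[0,1]$,
\begin{equation}\label{eq:step}
G(\ts;z)\le h_i(s_i+1)+\beta\,\E_{\ts}G(\ts+\te_i;z)\qquad\text{on }A(\ts,i)\cap\{z\le M_i(\ts)\}.
\end{equation}
Then the first inequality of \eqref{eq:psi} holds.
\end{lemma}
\begin{proof}
Set $X(t):=G(\tT(t);N(t))-\psi(N(t))$, so that $X(0)=0$. We claim that
\[
X(t+1)=G(\tT(t+1);N(t))-\psi(N(t)).
\]
This is clear if $N(t+1)=N(t)$. Otherwise $\M(\tT(t+1))=N(t+1)<N(t)$, and both sides vanish.

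On $A(\ts,i)$ with $|\ts|=t$, the variable $N(t)$ agrees with an $\F(\ts)$-measurable one and is at most $M_i(\ts)$. Taking $z=N(t)$ in \eqref{eq:step} thus gives
\[
\E X(t)+\gamma\,\E\psi(N(t))\le\E r(t)+\beta\,\E X(t+1).
\]
Multiply by $\beta^t$ and sum over $t$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:psi}]
We exhibit $G$ in each case. The condition $G(\ts;z)=\psi(z)$ for $z\ge\M(\ts)$ is checked by substituting $V_j(\ts;m)=m$ for $m\ge z$. To verify \eqref{eq:step}, we work on the event indicated there and write $h:=h_i(s_i+1)$.

\vspace{2mm}
(a) Define a measure on $[z,1]$ and the field $G$ by
\begin{gather*}
\mu_z(\dd m):=z^{d-1}\delta_z(\dd m)+(d-1)m^{d-2}\,\dd m,\\
B_j(\ts;z):=\int U_j(\ts;m)\,\mu_z(\dd m),\qquad G(\ts;z):=z^d+\sum_{j=1}^dB_j(\ts;z).
\end{gather*}
Put $M:=M_i(\ts)=\M(\ts)$ and $b:=(M^d-z^d)/d$. Direct integration gives
\begin{equation}\label{eq:moments}
\mu_z[z,M]=M^{d-1},\qquad\int_{[z,M]}m\,\dd\mu_z=z^d+(d-1)b,\qquad\int(M-m)^+\dd\mu_z=b.
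\end{equation}
By Lemma \ref{lem:basic}(a), $U_i(\ts;m)$ equals $h-\gamma m+\beta\E_{\ts}U_i(\ts+\te_i;m)$ for $m\le M$. It vanishes for $m>M$. Since $M^{d-1}\le1$ and $U_i\ge0$, we obtain
\[
B_i(\ts;z)\le h-\gamma z^d-\gamma(d-1)b+\beta\,\E_{\ts}B_i(\ts+\te_i;z).
\]
For $j\neq i$ we have $M_j(\ts)\le M$, so $U_j(\ts;m)\le(M-m)^+$ and $B_j(\ts;z)\le b$. Writing $B_j=\gamma B_j+\beta B_j$ and using Lemma \ref{lem:basic}(c), we get
\[
B_j(\ts;z)\le\gamma b+\beta\,\E_{\ts}B_j(\ts+\te_i;z).
\]
When these $d$ inequalities are added, the terms in $b$ cancel and \eqref{eq:step} remains.

\vspace{2mm}
(b) Take $G(\ts;z):=\prod_jV_j(\ts;z)$. The factors lie in $[0,1]$, so Lemma \ref{lem:basic}(a),(d) yield
\[
G(\ts;z)=h\prod_{j\ne i}V_j(\ts;z)+\beta\,\E_{\ts}G(\ts+\te_i;z)\le h+\beta\,\E_{\ts}G(\ts+\te_i;z).
\]

\vspace{2mm}
(c) For $z>0$, let $g_z(y):=y$ if $y\ge z$ and $g_z(y):=ze^{(y-z)/z}$ if $y<z$. Let $g_0(y):=y^+$. Each $g_z$ is convex, with $0\le g_z'\le1$ and $g_z(y)=(y\vee z)\,g_z'(y)$. Set
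\[
Y(\ts;z):=\sum_jV_j(\ts;z)-(d-1),\qquad G(\ts;z):=g_z(Y(\ts;z)),\qquad p:=g_z'(Y(\ts;z)).
\]
Since $Y(\ts;z)\vee z\le V_i(\ts;z)$, we have $G(\ts;z)\le pV_i(\ts;z)$. By Lemma \ref{lem:basic}(a),(c),
\[
\beta\,\E_{\ts}\big[Y(\ts+\te_i;z)-Y(\ts;z)\big]\ge\gamma V_i(\ts;z)-h.
\]
Bounding $g_z$ from below by its tangent at $Y(\ts;z)$, we conclude that
\[
h+\beta\,\E_{\ts}G(\ts+\te_i;z)\ge\beta G(\ts;z)+(1-p)h+\gamma pV_i(\ts;z)\ge G(\ts;z).\qedhere
\]
\end{proof}

The field used in case (a) also gives a direct comparison with the value.

\begin{proposition}\label{prop:universal}
For an arbitrary filtration, every index-type strategy satisfies
\[
J(\tT)\ge\frac1d\sum_{j=1}^d\E\big[V_j(\tz;0)^d\big]\ge(\Phi/d)^d.
\]
\end{proposition}
\begin{proof}
Summing \eqref{eq:step} along $\tT$ with $z=0$ gives $J(\tT)\ge\sum_j\E B_j(\tz;0)$. Since $U_j(\tz;m)\ge(V_j(\tz;0)-m)^+$, the last integral in \eqref{eq:moments} shows that $B_j(\tz;0)\ge V_j(\tz;0)^d/d$. No strategy collects $h_j(u+1)$ before time $u$, so $\Phi\le\sum_j\E V_j(\tz;0)$. Now apply Jensen's inequality.
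\end{proof}

\begin{example}\label{ex:sync}
Let $\beta=x$, and let each project pay $0$ on its first engagement and $\gamma$ thereafter. Then $M_i(\ts)$ is $x$ if $s_i=0$ and $1$ otherwise. Every strategy is synchronized and has $\widehat J=\Phi=x$. One that begins by engaging each project once earns $x^d$. Hence case (b) is sharp.
\end{example}

\begin{example}\label{ex:token}
For case (c) we use the replacement rule of reservoir sampling \cite{Vitter}. Given $\ell\in\N$, choose $\beta\in(x,1)$ with
\begin{equation}\label{eq:token}
\ell\gamma x=\beta(\beta-x).
\end{equation}
The path $\tT$ begins with $d-1$ rounds of $\ell$ steps. The contestants in a round are the two lowest-numbered projects that have not yet won a round. They compete for a token, initially held by neither. At step $k$ of the round, the lowest-numbered contestant not holding the token is engaged, and an independent toss then passes the token to it with probability $1/k$. The holder after step $\ell$ wins. From time $t^*:=(d-1)\ell$ on, the one project that has never won is engaged.

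Project $i$ pays nothing on its first $T_i(t^*)+1$ engagements. Thereafter it pays $\gamma$ per engagement if it is a winner, and $\gamma x/\beta$ if not. In the Appendix we give a filtration for which $\tT$ is a synchronized strategy with $N\equiv x$. By \eqref{eq:token}, $\beta\to1$ and $\ell\gamma\to(1-x)/x$ as $\ell\to\infty$. Therefore
\[
J(\tT)=x\beta^{(d-1)\ell}\longrightarrow xe^{-(d-1)(1-x)/x}.
\]
\end{example}

\section{The Whittle reduction}\label{s:whittle}

The computation in this section is Whittle's \cite{Whittle}, as adapted to general filtrations in \cite{EK93} and \cite[Sect.~8]{Wang}. We repeat it to isolate the one step that needs \eqref{F4}.

For $v=(v_1,\dots,v_d)\in\mathcal C^d$, let $\nu_i$ be the probability measure on $[0,1]$ with distribution function $\prod_{j\ne i}v_j'$. Since $v_i(1)=1$, Fubini's theorem gives
\begin{equation}\label{eq:W}
W(v):=\int_0^1\Big(1-\prod_jv_j'(m)\Big)\dd m=\int v_i\,\dd\nu_i,\qquad i=1,\dots,d.
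\end{equation}
Changing one argument at a time, we deduce that
\begin{equation}\label{eq:W-lip}
W(v)-W(w)\le\sum_{j=1}^d\sup_{0\le m\le1}\big(v_j(m)-w_j(m)\big),\qquad v,w\in\mathcal C^d.
\end{equation}
Define $F(\ts):=W(V_1(\ts;\cdot),\dots,V_d(\ts;\cdot))$. Let $F_i(\ts)$ be the same expression with its $i$th argument replaced by $V_i(\ts+\te_i;\cdot)$.

\begin{lemma}\label{lem:whittle}
For an arbitrary filtration,
\[
F(\ts)\ge h_i(s_i+1)+\beta\,\E_{\ts}F_i(\ts),\qquad\text{with equality on }\{M_i(\ts)=\M(\ts)\}.
\]
Under \eqref{F4}, $\Phi=\E F(\tz)$.
\end{lemma}
\begin{proof}
Integrate Lemma \ref{lem:basic}(a) against $\nu_i$, which here is $\F(\ts)$-measurable and carried by $[0,\M(\ts)]$. This proves the first claim. Under \eqref{F4}, $F_i(\ts)=F(\ts+\te_i)$ by Lemma \ref{lem:basic}(d). Summing along $\tT$ then gives $\E F(\tz)\ge J(\tT)$, with equality for index-type strategies.
\end{proof}

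\section{Optimality near the (F4) setting}\label{s:main}

\begin{definition}
A {\bf reference measure} for a problem is a probability measure $\P^0$, equivalent to $\P$, under which $\FF$ satisfies \eqref{F4}. The {\bf dependence} of the problem is
\[
D:=\inf_{\P^0}H(\P\mid\P^0),\qquad H(\P\mid\P^0):=\E\log\frac{\dd\P}{\dd\P^0},
\]
where the infimum runs over reference measures and $\inf\varnothing=\infty$.
\end{definition}

For example, suppose $\FF$ is the join of two initially trivial filtrations whose joint law is equivalent to the product of its marginals. Then $D$ is the mutual information between the {\em entire} histories of the two projects.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $x\in(0,1)$. Let $\Psi(x;\beta,\varepsilon)$ be the infimum of $J(\tT)$ over all index-type strategies in all problems with $d$ projects, discount factor $\beta$, value $\Phi\ge x$, and dependence $D\le\varepsilon$. As $\beta\to1$ and $\varepsilon\to0$,
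\begin{equation}\label{eq:main}
\Psi(x;\beta,\varepsilon)\longrightarrow
\begin{cases}
x&\text{if }\ \varepsilon/(1-\beta)\to0,\\
x^d&\text{if }\ \varepsilon/(1-\beta)\to\infty.
\end{cases}
\end{equation}
The limits are the same if ties between indices are always broken in the most favorable way.
\end{theorem}

The proof reduces to three quantitative statements.
\begin{enumerate}[label=(T\arabic*),ref=T\arabic*]\itemsep1mm
\item\label{t1} Every index-type strategy satisfies $J(\tT)\ge\Phi-(d+2)\sqrt{D/(2\gamma)}$.
\item\label{t2} Every strategy satisfies $\widehat J(\tT)\ge\Phi-4\sqrt d\,D^{1/4}$.
\item\label{t3} For every $\alpha>0$ there is a constant $C=C(d,x,\alpha)$ with the following property. For all $\beta$ close enough to $1$, there is a problem with $\Phi\ge x$ and $D\le C\gamma$ in which every index-type strategy has $J(\tT)\le x^d+\alpha$.
\end{enumerate}
In the first regime, \eqref{t1} gives $\liminf\Psi\ge x$, while the constant rewards $\gamma x$ show that $\Psi\le x$. In the second, \eqref{t2} and case (a) of \eqref{eq:psi} give $\liminf\Psi\ge x^d$. Since eventually $C\gamma\le\varepsilon$, \eqref{t3} gives $\limsup\Psi\le x^d$. All these bounds apply to every index-type strategy, so the theorem follows.

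\begin{remark}\label{rmk:sharp}
Apply \eqref{t3} with $x$ replaced by a slightly larger number, and then apply \eqref{t2}. This shows that case (a) of Theorem \ref{thm:psi} is sharp. Taking $x$ small in \eqref{t3} shows that the exponent in Proposition \ref{prop:universal} cannot be lowered. Finally, \eqref{t2} with $D=0$ and case (b) of Theorem \ref{thm:psi} show that under \eqref{F4} {\em every synchronized strategy earns at least $\Phi^d$}, with equality in Example \ref{ex:sync}.
\end{remark}

To prove \eqref{t1} and \eqref{t2}, fix a reference measure with $H:=H(\P\mid\P^0)<\infty$. It suffices to obtain the bounds with $H$ in place of $D$. A superscript $0$ marks objects computed under $\P^0$. The two measures have the same strategies and stopping times, and total rewards lie in $[0,1]$. Together with Pinsker's inequality, this gives
\begin{equation}\label{eq:kappa}
|\Phi-\Phi^0|\le\kappa:=\sup_{S\in\F}|\P(S)-\P^0(S)|\le\sqrt{H/2}.
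\end{equation}
We also use Pinsker's inequality in conditional form. If $f,g>0$ satisfy $\E^0[f\mid\G]=\E^0[g\mid\G]=1$, and $0\le\xi\le1$, then
\begin{equation}\label{eq:pinsker}
\E^0[\xi(g-f)\mid\G]\le\Big(\tfrac12\,\E^0[f\log(f/g)\mid\G]\Big)^{1/2}.
\end{equation}

The idea of \eqref{t1} is that an index-type strategy falls behind Whittle's formula only when it receives bad news about a frozen project. The total amount of such news is limited by $H$. The combination of Pinsker's inequality, an entropy budget, and Cauchy--Schwarz is familiar from Russo and Van Roy's analysis of Thompson sampling \cite{RVR}.

\begin{proof}[Proof of \eqref{t1}]
Let $L:=\dd\P/\dd\P^0$ and $\HH_j(\ts):=\bigvee_u\F(\ts+u\te_j)$, and set
\[
L(\ts):=\E^0_{\ts}L,\quad L_j(\ts):=\E^0[L\mid\HH_j(\ts)],\quad R_j(\ts):=\frac{L_j(\ts)}{L(\ts)},\quad\Gamma_j(\ts):=\E_{\ts}\log L_j(\ts).
\]
All these logarithms are $\P$-integrable because $H<\infty$. By non-negativity of conditional relative entropy,
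\begin{equation}\label{eq:entropy}
\E\log L(\tz)\ge0,\qquad\E_{\ts}\log L(\ts+\te_i)\ge\log L(\ts),\qquad\Gamma_j(\ts)\le\E_{\ts}\log L.
\end{equation}
Put $\delta_j(\ts,j):=0$ and, for $i\ne j$,
\[
\delta_j(\ts,i):=\sup_{0\le m\le1}\big(V_j(\ts;m)-V_j(\ts+\te_i;m)\big)\ge0.
\]

Fix $i\neq j$. By \eqref{F4} and martingale convergence, $\E^0_{\ts+\te_i}$ and $\E^0_{\ts}$ agree on integrable $\HH_j(\ts)$-measurable variables. In particular, $\E^0_{\ts+\te_i}R_j(\ts)=1$. For $m\in[0,1]$, let $\xi$ be the payoff of an optimal stopping time for $V_j(\ts;m)$. It is $\HH_j(\ts)$-measurable, and the same stopping time is admissible for $V_j(\ts+\te_i;m)$. Bayes' formula and \eqref{eq:pinsker} give
\begin{align*}
V_j(\ts;m)-V_j(\ts+\te_i;m)&\le\E_{\ts}\,\xi-\E_{\ts+\te_i}\,\xi
=\E^0_{\ts+\te_i}\big[\xi\big(R_j(\ts)-R_j(\ts+\te_i)\big)\big]\\
&\le\Big(\tfrac12\,\E_{\ts+\te_i}\big[\log R_j(\ts+\te_i)-\log R_j(\ts)\big]\Big)^{1/2}.
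\end{align*}
The last expression does not involve $m$. Take the supremum over rational $m$, square, and use the second inequality of \eqref{eq:entropy} to obtain
\begin{equation}\label{eq:news}
2\,\E_{\ts}\big[\delta_j(\ts,i)^2\big]\le\E_{\ts}\Gamma_j(\ts+\te_i)-\Gamma_j(\ts).
\end{equation}
This holds for $i=j$ too, since $\HH_j(\ts+\te_j)=\HH_j(\ts)$ makes the right-hand side zero.

Next let $\Delta_j(0):=\sup_{0\le m\le1}(V_j^0(\tz;m)-V_j(\tz;m))$. The same argument, with a $\P^0$-optimal payoff and with $g=1$, $f=R_j(\tz)$ in \eqref{eq:pinsker}, gives
\[
2\,\E[\Delta_j(0)^2]\le\E\log R_j(\tz)\le\E\Gamma_j(\tz).
\]
Set $\Delta_j(|\ts|+1):=\delta_j(\ts,i)$ on $A(\ts,i)$. Summing \eqref{eq:news} along $\tT$, without discounting, and using the last inequality of \eqref{eq:entropy}, we find
\begin{equation}\label{eq:budget}
2\sum_{t=0}^n\E[\Delta_j(t)^2]\le\E\Gamma_j(\tT(n))\le H,\qquad n\in\N_0.
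\end{equation}

By \eqref{eq:W-lip}, $F^0(\tz)\le F(\tz)+\sum_j\Delta_j(0)$. Since $\tT$ is of index type, Lemma \ref{lem:whittle} and \eqref{eq:W-lip} also give
\[
F(\ts)\le h_i(s_i+1)+\beta\,\E_{\ts}\Big[F(\ts+\te_i)+\sum_j\delta_j(\ts,i)\Big]\qquad\text{on }A(\ts,i).
\]
Sum along $\tT$, and apply Cauchy--Schwarz with \eqref{eq:budget}:
\[
\E F^0(\tz)\le J(\tT)+\sum_j\sum_{t=0}^\infty\beta^t\,\E\Delta_j(t)\le J(\tT)+d\sqrt{\frac{H}{2(1-\beta^2)}}.
\]
Finally, $\E F^0(\tz)\ge\E^0F^0(\tz)-\kappa=\Phi^0-\kappa\ge\Phi-2\kappa$. The claim follows from \eqref{eq:kappa} and $1-\beta^2\ge\gamma$.
\end{proof}

\begin{proof}[Proof of \eqref{t2}]
For $m\in[0,1]$, let $\theta=\theta(m):=\inf\{t\colon\M(\tT(t))\le m\}$. Then $N(t)>m$ exactly when $t<\theta(m)$, so
\begin{equation}\label{eq:layer}
\widehat J(\tT)=\int_0^1\big(1-\E\beta^{\theta(m)}\big)\dd m.
\end{equation}
Fix $m$ and $j$. Let $\xi_{\ts}+m$ be the payoff of an optimal stopping time for $V_j^0(\ts;m)$. Let $\xi$ equal $\xi_{\ts}$ on the event $\{\theta=|\ts|,\ \tT(|\ts|)=\ts\}\in\F(\ts)$, and $0$ on $\{\theta=\infty\}$. On the former event $\E_{\ts}\xi_{\ts}\le U_j(\ts;m)=0$, so $\E\xi\le0$. As $\xi$ takes values in $[-m,1-m]$, it follows that
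\begin{equation}\label{eq:small}
\E^0\big[U_j^0(\tT(\theta);m)\1\{\theta<\infty\}\big]=\E^0\xi\le\kappa.
\end{equation}

Put $Q(\ts;m):=\prod_j(V_j^0)'(\ts;m)$ and fix $a>0$. By convexity,
\[
1-Q(\ts;m+a)\le\sum_j\big(1-(V_j^0)'(\ts;m+a)\big)\le\frac1a\sum_jU_j^0(\ts;m).
\]
By Lemma \ref{lem:basic}(b),(d), the process $\beta^tQ(\tT(t);m+a)$ is a $\P^0$-supermartingale in the filtration $\{\F(\tT(t))\}_{t\in\N_0}$. It is bounded and tends to zero. Optional sampling at $\theta$ and \eqref{eq:small} yield
\[
\E^0Q(\tz;m+a)\ge\E^0\beta^\theta-\frac{d\kappa}a\ge\E\beta^\theta-\kappa-\frac{d\kappa}a.
\]
Lemma \ref{lem:whittle} gives $\int_0^1(1-\E^0Q(\tz;m+a))\,\dd m\ge\Phi^0-a$. Hence, by \eqref{eq:layer},
\[
\widehat J(\tT)\ge\Phi-2\kappa-a-d\kappa/a.
\]
Optimizing over $a$ gives $\widehat J(\tT)\ge\Phi-4\sqrt{d\kappa}$, and $\sqrt\kappa\le H^{1/4}$ by \eqref{eq:kappa}.
\end{proof}

For \eqref{t3} we make index-type strategies imitate Example \ref{ex:sync}. Each project will need a long unpaid preparation, and one step of preparation raises its index by a relative amount of order $\gamma$. A signal of size $\gamma$, readable only by engaging the next project in line, is enough to outweigh this. Such a signal costs entropy of order $\gamma^2$, and order $1/\gamma$ of them are needed.

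\begin{proof}[Proof of \eqref{t3}]
Choose $y\in(x,1)$ with $y^d<x^d+\alpha$, and then $\eta\in(0,\frac12)$ with $y(1-2\eta)(1-\eta)>x$. Take $\beta$ so close to $1$ that $\beta\ge y$, $\beta^2\ge3/4$, and $\gamma^{1/4}+4\gamma<\eta$. Define
\[
\rho:=\Big\lfloor\frac{\log y}{\log\beta}\Big\rfloor,\qquad n:=d\rho,\qquad w_1:=\rho+\Big\lceil\frac{\log(1-2\eta)}{\log\beta}\Big\rceil,\qquad w_j:=w_1+1\quad(j\ge2).
\]
Note that $n\gamma\le d\log(1/y)$.

\vspace{2mm}
{\it The problem.} Under $\P^0$, let $a_k,b_k$ $(1\le k\le n)$ and $c_j$ $(1\le j\le d)$ be independent fair signs. Put $X_0=X_1=0$ and
\[
\zeta_k:=a_{k-1}b_k,\qquad X_k:=X_{k-1}+4\gamma\zeta_k\1\{|X_{k-1}|<\gamma^{1/4}\},\qquad 2\le k\le n.
\]
Then $|X_k|\le\gamma^{1/4}+4\gamma<\eta$. Define
\begin{equation}\label{eq:density}
\frac{\dd\P}{\dd\P^0}:=\prod_{j=1}^d\Big(1+\frac{c_jX_n}{\eta}\Big),\qquad\Theta_j:=1-\eta+\eta c_j,\qquad h_j(u):=\gamma\Theta_j\1\{u>w_j\}.
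\end{equation}
Under $\P$ the signs $a_k,b_k$ are still independent and fair. Given all of them, $\Theta_j$ has mean $1-\eta+X_n$.

Let $i(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$. Project $i(k)$ reveals the pair $(a_k,b_k)$ through its $\lceil k/d\rceil$th engagement. Project $j$ reveals $c_j$ through its $w_j$th engagement. Let $\F(\ts)$ be generated by everything revealed at position $\ts$. Then $h_j(u+1)$ is $\F(u\te_j)$-measurable. The projects are independent under $\P^0$, which is thus a reference measure.

We have $\E X_n^2\le16n\gamma^2\le16d\gamma\log(1/y)$. Using $\log(1+u)\le u$, we obtain
\[
D\le\sum_j\frac{\E[c_jX_n]}{\eta}=\frac{d\,\E X_n^2}{\eta^2}\le\frac{16d^2\log(1/y)}{\eta^2}\,\gamma .
\]
Engaging project $1$ forever earns $\beta^{w_1}(1-\eta)$, which tends to $y(1-2\eta)(1-\eta)>x$. Hence $\Phi\ge x$ for $\beta$ near $1$.

\vspace{2mm}
{\it The indices.} Fix $0\le k<n$. Let $\ts:=\te_{i(1)}+\dots+\te_{i(k)}$ be the position after $k$ steps of cyclic play, so that $\F(\ts)$ is generated by the first $k$ pairs. Put $i:=i(k+1)$ and $\mu:=1-\eta+X_k\in(0,1)$. We claim that
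\begin{equation}\label{eq:lead}
M_i(\ts)>M_j(\ts)\quad\text{for all }j\ne i,\qquad\text{on }\{|X_k|<\gamma^{1/4}\}.
\end{equation}

Let $j\ne i$ and $p:=w_j-s_j$. Engaging $j$ alone for $p-1$ further steps reveals none of $c_1,\dots,c_d$. The new pairs it reveals have subscripts at least $k+2$, and no two of these subscripts are consecutive. Every $\zeta_l$ with $l>k$ thus keeps an unrevealed factor, and distinct $\zeta_l$ have no factor in common. These $\zeta_l$ are therefore conditionally independent fair signs, whence
\begin{equation}\label{eq:blind}
\E_{\ts+(p-1)\te_j}\Theta_j=\mu.
\end{equation}
Take $m:=\beta^p\mu$. Since $s_j\le\rho$, we have $m\le1-2\eta\le\Theta_j$. The payoff of any stopping time $\tau$ is then at most
\[
m\1\{\tau<p\}+\beta^p\Theta_j\1\{\tau\ge p\}.
\]
As $\{\tau\ge p\}\in\F(\ts+(p-1)\te_j)$, this has conditional expectation $m$ by \eqref{eq:blind}. Thus
\begin{equation}\label{eq:off}
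M_j(\ts)\le\beta^{w_j-s_j}\mu.
\end{equation}

If $k=0$, then $i=1$ and $M_1(\tz)\ge V_1(\tz;0)=\beta^{w_1}\mu$, which gives \eqref{eq:lead}. If $k\ge1$, one engagement of $i$ reveals $\zeta_{k+1}$. Consider the rule that continues forever if $\zeta_{k+1}=1$ and exits otherwise. On $\{|X_k|<\gamma^{1/4}\}$ it shows that, for all $m\ge0$,
\[
V_i(\ts;m)\ge\tfrac12\beta^{w_i-s_i}(\mu+4\gamma)+\tfrac12\beta m.
\]
Put $m=M_i(\ts)$ and use $w_i-s_i\le w_j-s_j+2$ to get
\[
M_i(\ts)\ge\beta^{w_j-s_j}\,\frac{\beta^2(\mu+4\gamma)}{1+\gamma}>\beta^{w_j-s_j}\mu.
\]
The strict inequality is equivalent to $4\beta^2>(3-\gamma)\mu$, which holds because $\beta^2\ge3/4$. With \eqref{eq:off}, this proves \eqref{eq:lead}.

\vspace{2mm}
{\it The reward.} The walk $X$ is absorbed once $|X_k|\ge\gamma^{1/4}$. On $\{|X_n|<\gamma^{1/4}\}$, therefore, \eqref{eq:lead} forces every index-type strategy to play cyclically for $n$ steps, during which it earns nothing. By Chebyshev's inequality,
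\[
J(\tT)\le\beta^{d\rho}+\P\big(|X_n|\ge\gamma^{1/4}\big)\le\beta^{d\rho}+16d\sqrt\gamma\,\log(1/y).
\]
The right-hand side tends to $y^d<x^d+\alpha$ as $\beta\to1$. This establishes \eqref{t3}, and with it Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
The density in \eqref{eq:density} tends to $1$ uniformly, so the loss is not produced by rare events. Moreover, the pairs revealed by any one project are independent of $(\zeta_2,\dots,\zeta_n)$. Each project taken alone therefore has the same law under $\P$ as under $\P^0$. An investigator who computes each index from that project's own history follows a $\P^0$-optimal strategy, and loses at most $2\kappa=O(\sqrt\gamma)$. In this example it is the correct updating of the indices that causes the loss.
\end{remark}

\begin{remark}
We have not determined the behavior of $\Psi$ when $\varepsilon/(1-\beta)$ tends to a finite positive constant. Nor do we claim that the factor $d^{-d}$ in Proposition \ref{prop:universal} is best possible.
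\end{remark}

\appendix
\section{Proofs}

\subsection{Proofs of results in Section \ref{s:osp}}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) The inequality, and the equality for $m<M_i(\ts)$, follow from \eqref{eq:dp}. Equality extends to $m=M_i(\ts)>0$ by continuity. At $m=0$ it holds because the second entry of the maximum in \eqref{eq:dp} is non-negative.

(b) On $\{m<M_i(\ts)\}$, differentiate the equality in (a) from the right, using bounded convergence. On the complement, $V_i'(\ts;m)=1$.

(c) An optimal stopping time for $V_j(\ts;m)$ is admissible for $V_j(\ts+\te_i;m)$ and has the same payoff there. Apply the tower rule.

(d) Let $c:=\sup_{\ts}\|V_j(\ts;m)-V_j(s_j\te_j;m)\|_\infty<\infty$. By \eqref{F4}, the operators $\E_{\ts}$ and $\E_{s_j\te_j}$ agree on $V_j((s_j+1)\te_j;m)$. Comparing \eqref{eq:dp} at $\ts$ and at $s_j\te_j$ gives $c\le\beta c$, so $c=0$.
\end{proof}

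\subsection{Proofs of results in Section \ref{s:strategies}}

\begin{proof}[Proof of Proposition \ref{prop:sync}]
For $u\le t$ we have $\underline M_j(T_j(t))\le M_j(T_j(u))\le\M(\tT(u))$. Hence $\underline N\le N$ for every strategy.

Suppose that $\tT$ is synchronized and engages $i$ at time $t$. For each $v\le T_i(t)$, project $i$ is engaged from position $v$ at some time $u\le t$, so $M_i(v)\ge N(u)\ge N(t)$. Thus $\underline N(t)\ge\underline M_i(T_i(t))\ge N(t)$. This gives both \eqref{eq:envelope} and $N=\underline N$.

Conversely, assume \eqref{eq:envelope}. Fix $t$, put $z:=\underline N(t)$, and let $u\le t$ be the first time at which $\underline N(u)=z$. Project $j$ was engaged from each position $v<T_j(u)$ before time $u$, so $M_j(v)>z$ for these $v$. As $\underline M_j(T_j(u))\le z$, we must have $M_j(T_j(u))\le z$ for every $j$. Hence $N(t)\le z$, and so $N=\underline N$. The project engaged at time $t$ has index at least $\underline N(t)=N(t)$.
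\end{proof}

\subsection{Proofs of results in Section \ref{s:decr}}

\begin{proof}[Proof of Example \ref{ex:token}]
Let $\G(t)$ be generated by the first $t\wedge t^*$ tosses. Since $\tT(t+1)$ is $\G(t)$-measurable, $\lambda(\ts):=\max\{t\colon\tT(t)\le\ts\}$ is a stopping time of $\{\G(t)\}_{t\in\N_0}$. Define
\[
\F(\ts):=\G(\lambda(\ts))\vee\sigma\big(h_i(u)\colon u\le s_i+1,\ 1\le i\le d\big).
\]
This family increases, $\F(\tz)$ is trivial, and $h_i(u+1)$ is $\F(u\te_i)$-measurable. For $t=|\ts|$, the event $\{\tT(t)=\ts\}=\{\lambda(\ts)=t\}$ belongs to $\F(\ts)$. On this event $\F(\ts)$ and $\G(t)$ have the same trace, because the added rewards vanish there if $t\le t^*$ and are $\G(t)$-measurable if $t>t^*$. Hence $\tT$ is an allocation strategy.

For $t\le t^*$, let $q_i(t):=\beta$ if project $i$ has already won. Let $q_i(t):=x+(\beta-x)k/\ell$ if it holds the token after step $k$ of the current round, and let $q_i(t):=x$ otherwise. Then $\beta^{T_i(t)}q_i(t)$ is a martingale. Indeed, at step $k$ the required identities for the engaged project and for the holder are
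\[
\beta\Big(x+\frac1k\cdot\frac{(\beta-x)k}{\ell}\Big)=x,\qquad\Big(1-\frac1k\Big)\frac k\ell=\frac{k-1}\ell,
\]
and the first of these is \eqref{eq:token}. The terminal value of the martingale is $Z_i:=\sum_{u\ge0}\beta^uh_i(u+1)$. It follows that $\E Z_i=x$ and
\[
M_i(\tT(t))\ge V_i(\tT(t);0)=q_i(t)\ge x,\qquad t\le t^*.
\]
After time $t^*$ all rewards are known, and the indices plainly remain at least $x$.

By Lemma \ref{lem:basic}(a),(c), $\beta^{T_i(t)}V_i(\tT(t);x)$ is then a submartingale for $t\le t^*$. Its terminal value is also $Z_i$, since at time $t^*$ it is optimal never to take the exit reward $x$. Thus $V_i(\tz;x)\le\E Z_i=x$, that is, $M_i(\tz)\le x$. We conclude that $N\equiv x$ and that $\tT$ is synchronized.
\end{proof}

\end{document}
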